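\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\MDA}{\widehat{\mathrm{MDA}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{MDA for random forests in high dimension: exact asymptotics, and a sharp threshold for variable selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean decrease accuracy (MDA) of random forests is routinely used to screen a large number of covariates. However, its limit is only known when the dimension is fixed and the forest is consistent. In this article, we remove both restrictions for a class of sparse models with uniform binary covariates. We study the usual algorithm, with resampling, greedy splits, and out-of-bag permutations, run to depth $D$ in dimension $p$. We show that the leading term of the MDA of a relevant covariate is $2\Gamma(D/p)^b$, where the integer $b$ counts the splits that a tree must find by chance, and $\Gamma$ is a sum of total Sobol indices of submodels. We then determine when this signal exceeds the MDA of every noise covariate. For a pure interaction of order $k$, and forests of many shallow trees, the MDA ranking switches from failure to success at the sample size $n=p^{k-1-\theta}$. The exponent $\theta$ is an explicit function of the resampling scheme, and equals $3-2\sqrt2$ for the bootstrap. In particular, the MDA identifies a pure pairwise interaction from $p^{0.83}$ observations, although the forest explains none of the response variance. Finally, trimming the small tree scores before averaging removes the threshold.
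\end{abstract}

\noindent\textbf{Keywords:} High dimension; Interactions; MDA; Random forests; Sobol indices; Variable selection

\section{Introduction}

Random forests (Breiman, 2001) average many randomized decision trees, and are a standard tool for data with more covariates than observations. In such problems, the list of influential covariates is often more valuable than the predictions. It is usually obtained from the mean decrease accuracy (MDA), which records how much the error grows when one covariate is permuted. B\'enard, Da Veiga, and Scornet (2022) identified the limit of the MDA in fixed dimension, assuming that each tree is consistent. For independent covariates, this limit is twice the unnormalized total Sobol index. Yet the MDA is often read off forests that predict poorly, for instance in genetic association studies, and this theory does not say what it measures there.

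We answer this question for sparse models with binary covariates. First, we review the existing results. Second, we derive the leading term of the MDA when the dimension is a power of the sample size, whether or not the forest is consistent. Third, we locate the sample size at which the MDA ranking starts to detect interactions that have no main effects. Finally, we show that a small change in the aggregation of the trees lowers this sample size to an arbitrarily small power of the dimension. All proofs are in the Supplementary Material.

\section{Context and Objectives}

\subsection{Variable Importance for Random Forests}

Ishwaran (2007) analyzed a simplified version of the MDA, and Gregorutti et al.\ (2017) its population counterpart. Zhu et al.\ (2015) control a permutation importance by assuming that the underlying forest converges. Ramosaj and Pauly (2019) study the bias of the MDA, and F\"oge et al.\ (2024) prove a central limit theorem. B\'enard et al.\ (2022) give the limits of the implemented versions, and express them with Sobol indices. For the other standard measure, the mean decrease impurity, Soonaye et al.\ (2026) treat many noise covariates with population trees and a linear model. To our knowledge, no earlier result describes the MDA of greedy trees in high dimension when the forest does not learn the regression function.

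\subsection{Pure Interactions}

Forests are consistent in high dimension when single splits carry enough signal (Syrgkanis and Zampetakis, 2020; Chi et al., 2022; Klusowski and Tian, 2024). Likewise, Behr et al.\ (2022) recover interactions whose covariates have marginal effects. The situation is different for a pure interaction such as $x^{(1)}x^{(2)}$. Tan et al.\ (2024) prove that greedy forests then need a sample size exponential in $p$ to predict well; see also the experiments of Blum et al.\ (2024). Whether the MDA can still detect such covariates has been debated through simulations, with positive findings in moderate dimension (Lunetta et al., 2004) and more negative ones afterwards (Winham et al., 2012; Wright et al., 2016). Our objective is to settle this question in the setting of Tan et al.\ (2024).

We borrow from that work the idea of following one path of a tree, and comparing it with a path that ignores some covariates. They use it to show that lucky splits are rare. We need the exact probability of several lucky splits, conditionally on the data, since all trees share the same sample. We also need matching upper and lower bounds on the largest MDA of a noise covariate.

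\section{MDA in High Dimension}

\subsection{MDA Definition}

\begin{assumption}\label{A1}
The vector $X$ is uniform on $\{-1,1\}^p$. For a fixed set $S=\{1,\dots,s\}$, the law of $(X^{(S)},Y)$ does not depend on $p$, and the other covariates are independent of $(X^{(S)},Y)$. The response $Y$ is bounded, $\V[Y\mid X]>0$, and $m(X)=\E[Y\mid X]$ depends on every covariate of $S$. The sample $\Dn$ consists of $n$ independent copies of $(X,Y)$.
\end{assumption}

We call the covariates of $S$ relevant, and the others noise. Binary responses are allowed. Write $m(x)=\sum_{U\subset S}\hat m_U\,x^U$, with $x^U=\prod_{k\in U}x^{(k)}$. For $J\subset S$, the submodel $m_J(X)=\E[Y\mid X^{(J)}]$ keeps the terms $U\subset J$. The unnormalized total Sobol index of $X^{(j)}$ in this submodel is
\[
V_j(J)=\E\big[\V\{m_J(X)\mid X^{(-j)}\}\big]=\sum_{U\subset J,\ U\ni j}\hat m_U^2 .
\]
Thus $V_j(S)=\V[Y]\times ST^{(j)}$, where $ST^{(j)}$ is the usual total Sobol index.

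Each tree is grown on $a_n$ observations drawn from $\Dn$, with or without replacement. At each node of level $0,\dots,D-1$, a set of \texttt{mtry} candidates is drawn uniformly. Among the candidates not used above the node, the one with the largest decrease of the sum of squares is split, and ties are broken by index. A leaf predicts the mean of its responses, counted with multiplicity. Any convention that keeps predictions bounded may be used for empty nodes. We denote the tree by $m_n(x,\Theta)$, where $\Theta$ collects all its randomness. The forest averages $M$ trees with independent $\Theta_1,\dots,\Theta_M$.

\begin{definition}[Breiman--Cutler MDA]
Let $O$ be the set of observations absent from the resample of a tree, and let $\pi$ be a uniform permutation of $O$. Let $X_{i,\pi}$ be $X_i$ with its $j$-th component replaced by $X^{(j)}_{\pi(i)}$. The tree score and the MDA are
\[
\hat I_j(\Theta)=\frac1{|O|}\sum_{i\in O}\Big[\{Y_i-m_n(X_{i,\pi},\Theta)\}^2-\{Y_i-m_n(X_i,\Theta)\}^2\Big],
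\qquad \MDA_j=\frac1M\sum_{\nu=1}^M\hat I_j(\Theta_\nu).
\]
\end{definition}

The next definition describes what a greedy tree can find without luck.

\begin{definition}[Closure and Blind Order]
A covariate $k\notin J$ is visible from $J\subset S$ if $U\setminus J=\{k\}$ for some $U$ with $\hat m_U\ne0$. The set $J$ is closed if no covariate is visible from it. The closure $\cl(J)$ is the smallest closed set containing $J$, obtained by adding visible covariates repeatedly. For $j\in S$, we set
\[
b_j=\min\{|B|:B\subset S,\ V_j(\cl(B))>0\},\qquad
\Gamma_j=\sum_{B\subset S,\ |B|=b_j}V_j(\cl(B))>0 ,
\]
and call $b_j$ the blind order of $j$. We write $b_*=\min_{j\in S} b_j$ and $b^*=\max_{j\in S} b_j$.
\end{definition}

We have $b_*\ge1$ if and only if $m$ has no main effect. The case $b^*=0$ is the merged-staircase property of Abbe et al.\ (2022), and the blind order is related to the leap complexity of Abbe et al.\ (2023). We assume that visible covariates are visible everywhere, and that the remaining interactions are pure.

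\begin{assumption}\label{A2}
(a) If $k$ is visible from $J$, then $m_{J\cup\{k\}}-m_J$ vanishes nowhere. (b) If $J$ is closed and $k\in S\setminus J$, then $X^{(k)}$ is independent of $(X^{(J)},Y)$.
\end{assumption}

\begin{property}\label{P1}
Suppose that the law of $Y$ given $X$ depends only on $m(X)$. Then Assumption \ref{A2} holds in the following cases. Here, generic means for almost every value of the coefficients, once the set of nonzero terms is fixed.
\begin{enumerate}
\item[(a)] The terms of $m$ have disjoint supports. If $j$ belongs to the term $U$, then $b_j=|U|-1$ and $\Gamma_j=|U|\hat m_U^2$.
\item[(b)] The function $m$ is generic of degree at most two. Let $G_j$ be the connected component of $j$ in the graph of interactions. If $G_j$ contains a main effect, then $b_j=0$ and $\Gamma_j=V_j(S)$. Otherwise, $b_j=1$ and $\Gamma_j=|G_j|V_j(S)$.
\item[(c)] The function $m$ is generic and $\cl(\emptyset)=S$. Then $b_j=0$ and $\Gamma_j=V_j(S)$.
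\end{enumerate}
\end{property}

\subsection{MDA Asymptotics}

\begin{assumption}\label{A3}
As $p\to\infty$, we have $n=p^{\alpha+o(1)}$ for some $\alpha>0$, and $a_n/n\to\lambda\in(0,\infty)$, with $\lambda<1$ for draws without replacement. The ratio $\mathtt{mtry}/p$ is bounded away from zero, and
\[
D/\log\log p\to\infty,\qquad 2^D(\log n)^9/n\to0,\qquad M\ge p^{\max(1,b^*)}.
\]
\end{assumption}

This covers Breiman's bootstrap and the regression default $\mathtt{mtry}=p/3$. The upper bound on the number $2^D$ of leaves is the one used by B\'enard et al.\ (2022). The resampling scheme enters through
\[
\rho=\begin{cases}\lambda&\text{without replacement,}\\ \lambda/(1+\lambda)&\text{with replacement,}\end{cases}
\qquad\qquad \theta=\frac{1-\sqrt\rho}{1+\sqrt\rho}\in(0,1).
\]
The number $\rho$ is the limiting correlation between the means of two independent resamples.

\begin{theorem}\label{T1}
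If Assumptions \ref{A1}--\ref{A3} are satisfied, then
\[
\MDA_j=2\Gamma_j\Big(\frac Dp\Big)^{b_j}\{1+o_\P(1)\}+R_j\quad(j\in S),\qquad\quad \MDA_j=R_j\quad(j\notin S),
\]
where, for every $\delta>0$, the following bounds hold with probability tending to one.
\begin{enumerate}
\item[(i)] In all cases, $\max_{j\le p}|R_j|\le p^\delta n^{-1/2}$.
\item[(ii)] If $D=o(\log p)$, then $\max_{j\le p}|R_j|\le p^\delta\big(p^{-\theta}n^{-1}+p^{-\max(\theta,b_*)}n^{-1/2}\big)$.
\end{enumerate}
\end{theorem}

\subsection{MDA Analysis}

When $b^*=0$, Theorem \ref{T1} gives the fixed-dimensional limit $2\V[Y]\times ST^{(j)}$. In general, the leading term ranks covariates by blind order first, and by $\Gamma_j$ second. Even at equal blind order, this differs from the ranking by total Sobol index: in Property \ref{P1}-(b), the index is multiplied by the size of the component. Nevertheless, the leading term is positive for every relevant covariate. Selection therefore does not require a consistent forest.

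\begin{corollary}\label{C1}
If Assumptions \ref{A1}--\ref{A3} are satisfied, the forest converges in $\mathbb L^2$ to $m_{\cl(\emptyset)}$, which is constant when $m$ has no main effect. Suppose in addition that $\alpha>2b^*$, or that $D=o(\log p)$ and $\alpha>2(b^*-\theta)$. Then, with probability tending to one, the $s$ largest values of the MDA are those of the relevant covariates.
\end{corollary}

\begin{remark}[Negative Limits]\label{R1}
Assumption \ref{A2}-(a) cannot be dropped. Take $\mathtt{mtry}=p$, an independent additive noise, and
\[
m(x)=(1+x^{(1)}+x^{(1)}x^{(2)})\one_{x^{(3)}=1}+(-1+8x^{(1)}x^{(2)})\one_{x^{(3)}=-1}.
\]
Covariate $3$ has the largest main effect, but $\MDA_3\to-1$ in probability.
\end{remark}

\subsection{Sharp Threshold}

For models without main effects, we can determine the exact exponent at which the MDA starts to work.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} are satisfied, that $D=o(\log p)$, and that $b_*\ge1$.
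\begin{enumerate}
\item[(i)] If $\alpha>b_*-\theta$, then $(p/D)^{b_*}\MDA_j\to2\Gamma_j$ in probability for all $j$ with $b_j=b_*$. With probability tending to one, these covariates are ranked above all the others.
\item[(ii)] If $\alpha<b_*-\theta$, there is $c>0$ such that, with probability tending to one, at least $p^c$ noise covariates are ranked above every relevant covariate.
\end{enumerate}
\end{theorem}

For a pure interaction of order $k$, all blind orders equal $k-1$. Exact recovery of $S$ thus occurs at $n=p^{k-1-\theta}$, and Table \ref{tab} gives some values. Statement (ii) holds however large $M$ is, so the failure cannot be repaired by growing more trees. Smaller resamples do help: for a pairwise interaction, the exponent $2\sqrt\rho/(1+\sqrt\rho)$ tends to zero with $\lambda$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Resampling & $\theta$ & Order $2$ & Order $3$\\ \hline
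Without replacement, $\lambda=0.632$ & $0.114$ & $0.886$ & $1.886$\\
Bootstrap, $\lambda=1$ & $3-2\sqrt2$ & $0.828$ & $1.828$\\
Without replacement, $\lambda=0.1$ & $0.519$ & $0.481$ & $1.481$\\
Without replacement, $\lambda=0.01$ & $0.818$ & $0.182$ & $1.182$\\ \hline
\end{tabular}
\caption{Critical value of $\log n/\log p$ for the recovery of a pure interaction by the MDA.}
\label{tab}
\end{table}

The threshold has a simple informal explanation. The luckiest noise covariate has a standardized correlation of about $\sqrt{2\log p}$ with the response in $\Dn$. In a resample, this statistic has mean $\sqrt{2\rho\log p}$ and variance $1-\rho$. It must reach $\sqrt{2\log p}$ to win the root split, which happens in a fraction $p^{-\theta}$ of the trees. The out-of-bag observations share the spurious correlation, so each of these trees has a positive score of about $1/n$. The threshold is the point where $p^{-\theta}/n$ meets the signal $p^{-b_*}$.

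\section{Trimmed MDA}

Below the threshold, the signal comes from a few large tree scores, and the spurious importance from many small ones. This suggests discarding the small scores, much as Behr et al.\ (2022) discard small impurity decreases. We define
\[
\widehat{\text{T-MDA}}_j=\frac1M\sum_{\nu=1}^M\hat I_j(\Theta_\nu)\one_{|\hat I_j(\Theta_\nu)|>n^{-1/3}}.
\]

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A3} are satisfied for some $\alpha>0$, that $D=o(\log p)$, and that $M$ is polynomial in $p$. Then $(p/D)^{b_j}\widehat{\text{\rm T-MDA}}_j\to2\Gamma_j$ in probability for all $j\in S$. With probability tending to one, the trimmed MDA of every noise covariate is zero.
\end{theorem}

Once $S$ is identified, a second tree grown on these $s$ covariates estimates $m$, and hence all total Sobol indices, consistently.

\begin{remark}[Scope]
Our results concern independent binary covariates and trees of limited depth, and the threshold is proved sharp only for $D=o(\log p)$. They are asymptotic, and the factors $p^{o(1)}$ may matter at practical sizes. Since $M\ge p^{b^*}$, they give no computational gain over an exhaustive search for a pure interaction.
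\end{remark}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbe, E., Boix-Adser\`a, E., and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}.

Abbe, E., Boix-Adser\`a, E., and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}.

Behr, M., Wang, Y., Li, X., and Yu, B. (2022). Provable Boolean interaction recovery from tree ensemble obtained via random forests. \emph{PNAS}, 119.

B\'enard, C., Da Veiga, S., and Scornet, E. (2022). Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. \emph{Biometrika}, 109. arXiv:2102.13347.

Blum, R., Hiabu, M., Mammen, E., and Meyer, J. T. (2024). Pure interaction effects unseen by random forests. arXiv:2406.15500.

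Breiman, L. (2001). Random forests. \emph{Machine Learning}, 45.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.}, 50.

Feller, W. (1943). Generalization of a probability limit theorem of Cram\'er. \emph{Trans. Amer. Math. Soc.}, 54.

F\"oge, N., Schmid, L., Ditzhaus, M., and Pauly, M. (2024). A central limit theorem for the permutation importance measure. arXiv:2412.13020.

Gregorutti, B., Michel, B., and Saint-Pierre, P. (2017). Correlation and variable importance in random forests. \emph{Statist. Comput.}, 27.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{JASA}, 58.

Hu, Z., Robinson, J., and Wang, Q. (2007). Cram\'er-type large deviations for samples from a finite population. \emph{Ann. Statist.}, 35.

Ishwaran, H. (2007). Variable importance in binary regression trees and forests. \emph{Electron. J. Stat.}, 1.

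Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. \emph{JASA}, 119.

Lunetta, K. L., Hayward, L. B., Segal, J., and Van Eerdewegh, P. (2004). Screening large-scale association study data: exploiting interactions using random forests. \emph{BMC Genetics}, 5.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Ramosaj, B. and Pauly, M. (2019). Asymptotic unbiasedness of the permutation importance measure in random forest models. arXiv:1912.03306.

Soonaye, F., Pinot, R., and Scornet, E. (2026). Noise features as a regularization mechanism in random forests: a population analysis of tree complexity and MDI. arXiv:2612.13104.

Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. \emph{COLT}.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

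Winham, S. J., et al.\ (2012). SNP interaction detection with random forests in high-dimensional genetic data. \emph{BMC Bioinformatics}, 13.

Wright, M. N., Ziegler, A., and K\"onig, I. R. (2016). Do little interactions get lost in dark random forests? \emph{BMC Bioinformatics}, 17.

Zhu, R., Zeng, D., and Kosorok, M. R. (2015). Reinforcement learning trees. \emph{JASA}, 110.
\par}

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Notations and Preliminary Estimates}

We set $L=\log p$, $u=\sqrt{2L}$, $\tau=D/p$, and $q=\mathtt{mtry}$. Note that $D=O(L)$. Positive constants $c,C$ may change from line to line. A quantity is \emph{negligible} if it is smaller than every power of $1/p$, and an event is negligible if its probability is. Let $\psi(t)=\P(|\mathcal N(0,1)|>t)$, and define $t_0\sim u$ by $\psi(t_0)=L^3/p$.

\subsection{Classical Results}

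We use Bernstein's and Hoeffding's inequalities. The latter also holds for sampling without replacement (Hoeffding, 1963). We also use three further results, where $\xi$ is uniform on $\{-1,1\}^n$.
\begin{enumerate}
\item[(C1)] If $w$ is a unit vector, $t\ge0$, and $(1+t)^3\|w\|_\infty\to0$, then $\P(\ip w\xi>t)=(1+o(1))\psi(t)/2$ (Feller, 1943).
\item[(C2)] Draw $a_n$ times, as in Assumption \ref{A3}, from $n$ uniformly bounded numbers whose variance is bounded away from zero. For $0\le t=O(\sqrt{\log n})$, the standardized sum exceeds $t$ with probability $(1+o(1))\psi(t)/2$ (Feller, 1943; Hu et al., 2007).
\item[(C3)] For $f(\xi)=\sum_U\hat f_U\xi^U$ and $r\ge2$, Bonami's inequality states that $\|f\|_r^2\le\sum_U(r-1)^{|U|}\hat f_U^2$ (O'Donnell, 2014, Chapter 9).
\end{enumerate}
Let $w,w'$ be unit vectors with $|\ip w{w'}|\le\kappa+o(1)$, where $\kappa<1$. Hoeffding's inequality for $w\pm w'$ gives
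\begin{equation}\label{pair}
\P\big(\min(|\ip w\xi|,|\ip{w'}\xi|)\ge(1-o(1))u\big)\le p^{-2/(1+\kappa)+o(1)}\le p^{-1-c}.
\end{equation}

\subsection{Regularity of the Nodes}

A cell of depth $\ell$ fixes $\ell$ coordinates, and the others are free. We set $N_A=n\P(X\in A)$, so that $N_A\ge L^9$ for cells of depth at most $D$. Let $W_i$ be the multiplicity of observation $i$ in the resample. Primes on $W$, $w$, and $\Theta$ refer to an independent second tree. Let $\bar Y_A$ be the weighted mean response in $A$, and let $w^A$ be the unit vector proportional to $(W_i(Y_i-\bar Y_A)\one_{X_i\in A})_{i\le n}$. We set $w^A=0$ if this vector is null or undefined.

The column of covariate $k$ is $\xi^k=(X_i^{(k)})_{i\le n}$, and $\bar\xi^k_A$ is its weighted mean in $A$. Maximizing the CART criterion amounts to maximizing the \emph{gain}
\[
G_{A,k}=|\ip{w^A}{\xi^k}|\,\{1-(\bar\xi^k_A)^2\}^{-1/2}.
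\]
We write $w\one_{A'}$ for the restriction of a vector $w$ to the rows with $X_i\in A'$.

\begin{lemma}\label{L1}
Outside a negligible event, the following holds for all cells $A,A'$ of depth at most $D$, and all distinct covariates $k,k'$ free in $A$.
\begin{enumerate}
\item[(i)] The quantities $|\bar Y_A-\E[Y\mid X\in A]|$, $|\bar\xi^k_A|$, and $\|w^A\|_\infty$ are at most $CL/\sqrt{N_A}$. If $k$ is noise, then $G_{A,k}\le CL$. If $k$ is visible from the relevant covariates fixed in $A$, then $G_{A,k}\ge c\sqrt{N_A}$.
\item[(ii)] If $A'$ fixes $d\ge1$ coordinates free in $A$, then $\|w^A\one_{A'}\|^2\le\min\{1-c,C(2^{-d}+L^{-5})\}$. Moreover, $|\sum_i(w_i^A)^2\xi_i^k\xi_i^{k'}|\le1-c$.
\item[(iii)] For two independent trees, $\sum_i|w_i^Aw_i'^{A'}|\le\rho+o(1)$.
\item[(iv)] Each candidate set of the tree contains a noise covariate that is free in $A$ and has gain at least $t_0$ in $A$.
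\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be a Poisson or Bernoulli variable with mean $\lambda$, according to the scheme, so that $\rho=\E[W]^2/\E[W^2]$. The multiplicities are independent Poisson or Bernoulli variables with mean $a_n/n$, conditioned on an event of probability at least $c/\sqrt n$. Hence, outside a negligible event, $\max_iW_i\le L$, and the empirical moments of $(W_i,W_i',\one_{W_i=0})$ up to order four converge to those given by independent copies of $W$.

There are $e^{O(L^2)}$ cells of depth at most $2D+2$. Conditionally on the multiplicities, Bernstein's inequality gives, for all these cells and outside a negligible event,
\begin{equation}\label{unif}
\Big|\sum_i\omega_i\big\{Y_i^r\one_{X_i\in A}-\E[Y^r\one_{X\in A}]\big\}\Big|\le C\big(L\sqrt{N_A}+L^4\big),
\end{equation}
for $r\in\{0,1,2\}$ and $\omega_i\in\{1,W_i,W_i^2,W_iW_i',\one_{W_i=0}\}$. The vector defining $w^A$ thus has squared norm $N_A\{\E[W^2]\V[Y\mid X\in A]+o(1)\}$, which is of order $N_A$. Statement (i) follows, using Assumption \ref{A2}-(a) for visible covariates.

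Each half and each quarter of $A$ carries a share at least $c$ of this squared norm, while $A\cap A'$ contributes at most $C(2^{-d}N_A+L^4)$. This gives (ii). For (iii), apply the Cauchy--Schwarz inequality with weights $W_iW_i'$, and then \eqref{unif} to both factors.

Finally, condition on the responses, the resample, and the rows that lie in $A$. Suppose that the entries of column $k$ in these rows are then independent uniform signs. We have $\|w^A\|_\infty\le CL^{-7/2}$, and $|\bar\xi_A^k|\le CL^{-7/2}$ outside a negligible event. Applying (C1) for $t\le L$, we obtain, uniformly in $t\ge0$,
\begin{equation}\label{tail}
\P(G_{A,k}\ge t)=(1+o(1))\psi(t)+\text{negligible},
\end{equation}
and the same holds with a strict inequality. So (iv) fails for a given cell and candidate set with probability at most $e^{-cL^3}$. A union bound concludes.
\end{proof}

In conditional computations, we use only the properties of Lemma \ref{L1} that concern the quantities conditioned on, and we work on the event where they hold. This adds negligible errors, which we omit. We also use the following consequence of Lemma \ref{L1}-(iv).

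\medskip\noindent\emph{Removal principle.} Suppose that a tree uses a covariate of some set. A topmost node where it does so is also a node of the tree grown with the same $\Theta$ and this set forbidden. The covariate has gain at least $t_0$ at that node.

\section{Proof of Theorem \ref{T1}}

Fix a point $x$, and follow its path in a tree. A split is \emph{blind} if it uses a relevant covariate outside the closure of the relevant covariates used above it. This closure is also the closure of the covariates of the earlier blind splits.

A \emph{pattern} of length $b$ is a sequence $\sigma=(k_t,\ell_t)_{1\le t\le b}$ of covariates and levels, with $0\le\ell_1<\dots<\ell_b<D$ and $k_t\in S\setminus K_{t-1}$, where $K_t=\cl(\{k_1,\dots,k_t\})$. Set $\ell_0=-1$ and $\ell_{b+1}=D$. For a fixed $\varepsilon\in(0,1)$, the pattern is \emph{spaced} if $\ell_{t+1}-\ell_t\ge\varepsilon D$ for $0\le t\le b$.

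Let $\mathcal A_\sigma$ be the event that the first $b$ blind splits of the path are given by $\sigma$. Let $\mathcal F_\sigma\subset\mathcal A_\sigma$ be the event that, in addition, the relevant covariates on the whole path are exactly those of $K_b$.

\begin{lemma}\label{L2}
The following holds uniformly in $x$ and in the patterns $\sigma$ of length $b$.
\begin{enumerate}
\item[(i)] We have $\P(\mathcal A_\sigma)\le(1+o(1))p^{-b}$. Given the responses and the noise columns, the probability of $\mathcal A_\sigma$ is at most $(2L^3/p)^b$.
\item[(ii)] If $\sigma$ is spaced, then $\E\big|p^b\,\P(\mathcal F_\sigma\mid\Dn)-1\big|\to0$.
\end{enumerate}
\end{lemma}

Write $T=m_n(\cdot,\Theta)$ as $T_0+x^{(j)}T_1$, where $T_0$ and $T_1$ do not depend on $x^{(j)}$. Let $\E_x$ denote the average over $x$, and define $I_j(\Theta)=2\E_x[x^{(j)}T_1(x)m(x)]$. This quantity is zero for a noise covariate.

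\begin{lemma}\label{L3}
Outside a negligible event, $|\hat I_j-I_j|\le CL\|T_1\|_\infty/\sqrt n$ for all $j$.
\end{lemma}

\begin{lemma}\label{L4}
Let $f_j$ be the fraction of the $M$ trees that use covariate $j$. If $D=o(L)$, then $\max_{j\notin S}f_j\le p^{-\theta+o(1)}$ with probability tending to one.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Leading term.} Fix $j\in S$ and set $b=b_j$. Let $J(x)$ be the set of relevant covariates on the path of $x$, and let $m_J^{[j]}(x)=\sum_{U\subset J,\,U\ni j}\hat m_Ux^U$. We have $I_j=2\E_x[m_S^{[j]}(x)T(x)]$. Averaging within each leaf gives
\begin{equation}\label{leaf}
I_j=2\E_x\big[m^{[j]}_{J(x)}(x)\,T(x)\big].
\end{equation}
The integrand is bounded, and vanishes unless the path has at least $b$ blind splits. By Lemma \ref{L2}-(i), $\E[I_j^2]\le C\E|I_j|\le C\tau^b$.

We split \eqref{leaf} according to the first $b$ blind splits. At most $C\varepsilon D^b$ patterns are not spaced, and they contribute at most $C\varepsilon\tau^b$ in $\mathbb L^1$. For a spaced pattern, Lemma \ref{L2} gives $\P(\mathcal A_\sigma\setminus\mathcal F_\sigma)=o(p^{-b})$. On $\mathcal F_\sigma$, we have $J(x)=K_b$ and $T(x)=m_{K_b}(x)+o(1)$. Since $\E_x[m^{[j]}_Km_K]=V_j(K)$, Lemma \ref{L2}-(ii) yields
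\[
\E\Big|\E[I_j\mid\Dn]-2p^{-b}\sum_\sigma V_j(K_b)\Big|\le(C\varepsilon+o(1))\tau^b,
\]
where the sum runs over all patterns of length $b$.

If $|B|=b$ and $V_j(\cl(B))>0$, minimality of $b$ implies that no element of $B$ lies in the closure of the others. Every ordering of $B$ is therefore allowed, and the sum equals $b!\binom Db\Gamma_j\sim D^b\Gamma_j$. Since $\varepsilon$ is arbitrary, $\E[I_j\mid\Dn]=2\Gamma_j\tau^b(1+o_\P(1))$. The average $\bar I_j$ of $I_j$ over the $M$ trees differs from this conditional mean by a term with second moment at most $C\tau^b/M=o(\tau^{2b})$. Hence
\begin{equation}\label{signal}
\bar I_j=2\Gamma_j\tau^{b_j}(1+o_\P(1)).
\end{equation}

\emph{Remainder.} Set $R_j=\MDA_j-\bar I_j$. Scores are bounded, so the trees for which Lemma \ref{L1} or \ref{L3} fails have a negligible contribution in $\mathbb L^1$, whatever $M$. Lemma \ref{L3} then proves (i). When $b_j=0$, we absorb $R_j$ in the term $o_\P(1)$.

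Now let $D=o(L)$. We have $T_1=0$ if the tree does not use $j$. Each leaf has probability $2^{-D}$, so Lemma \ref{L2}-(i) gives, for $1\le b\le s$,
\begin{equation}\label{some}
\P(\text{some path has at least $b$ blind splits})\le C2^D\tau^b=p^{-b+o(1)}.
\end{equation}
A covariate with $b_j\ge1$ lies outside $\cl(\emptyset)$, so a tree that uses it has a blind split. Thus $f_j\le p^{-1+o(1)}$ with probability tending to one. With Lemmas \ref{L3} and \ref{L4}, this proves (ii) when $b_*=0$.

If $b_*\ge1$, call a tree \emph{flat} if every path has fewer than $b_*$ blind splits. All its leaves have population mean $\E[Y]$, so
\begin{equation}\label{flat}
\|T-\E[Y]\|_\infty\le CL2^{D/2}n^{-1/2}=p^{o(1)}n^{-1/2}.
\end{equation}
We separate the flat trees from the others, and use Lemma \ref{L3} and \eqref{some}. With probability tending to one, for all $j$,
\begin{equation}\label{rem}
|R_j|\le p^{o(1)}\big(f_j\,n^{-1}+p^{-b_*}n^{-1/2}\big).
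\end{equation}
This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
\emph{Step 1: the guided path.} We define a second path that follows $x$ and uses the same $\Theta$. At level $\ell_t$, it is forced to split on $k_t$. Strictly between levels $\ell_t$ and $\ell_{t+1}$, it applies the CART rule to the candidates that are noise or belong to $K_t$.

Let $\cG_t$ be generated by $\Theta$, the responses, the noise columns, and the columns of $K_t$. It determines the guided nodes down to level $\ell_{t+1}$. By Assumption \ref{A2}-(b), each single column of $S\setminus K_t$ is uniform given $\cG_t$.

Let $\cE_t$ be the event that, at level $\ell_t$, covariate $k_t$ is a candidate, has gain at least $t_0$, and beats all noise candidates. Set $\cE=\bigcap_t\cE_t$. By \eqref{tail},
\begin{equation}\label{crude}
\P(\cE_t\mid\cG_{t-1})\le2L^3/p .
\end{equation}
On $\mathcal A_\sigma$, the actual and guided paths agree through level $\ell_b$, so $\mathcal A_\sigma\subset\cE$ by Lemma \ref{L1}-(iv). This proves the conditional bound in (i).

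\smallskip
\emph{Step 2: two guided paths share few covariates.} Run the guided path in two independent trees. We claim that, outside a negligible event, they share at most $\varepsilon D/2$ noise covariates.

Fix the two sequences of split covariates, with $r$ shared noise covariates and $h$ unshared ones in total. To a split of a cell $A$ on a noise covariate $k$, we associate
\[
\phi(X,Y)=\frac{X^{(k)}(Y-\E[Y\mid X\in A])\one_{X\in A}}{\{\P(X\in A)\V[Y\mid X\in A]\}^{1/2}},\qquad
Z_\phi=\frac{\sum_iW_i\phi(X_i,Y_i)}{(n\E[W^2])^{1/2}},
\]
with $W_i'$ for the second tree. If the paths follow these sequences, then \eqref{unif} and Lemma \ref{L1}-(iv) give $|Z_\phi|\ge(1-o(1))u$ for all these splits.

The functions $\phi$ of one path are centered and orthonormal, because the covariate of the lower of two splits appears only once in their product. For the same reason, the function of an unshared covariate is orthogonal to all functions of the other path.

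Add up the $Z_\phi$ with fixed signs, with weight $1$ for unshared covariates and $1/(1+\rho)$ for shared ones. Set $v=h+2r/(1+\rho)$. Given the multiplicities, this sum has variance at most
\[
(1+o(1))\Big\{h+\frac{2r+2\rho r}{(1+\rho)^2}\Big\}=(1+o(1))v,
\]
and the rows contribute independent terms bounded by $CL^{-7/2}$. For one choice of signs, the sum exceeds $(1-o(1))uv$. By Bernstein's inequality, the two sequences have probability at most $4^Dp^{-(1-o(1))v}$.

The number of such pairs of sequences is at most $p^{h+r}(2D+s)^{2D}=p^{h+r+o(D)}$. Their total probability is thus at most $p^{-r(1-\rho)/(1+\rho)+o(D)}$. The sum over $h$ and over $r>\varepsilon D/2$ is negligible, since $D\to\infty$.

\smallskip
\emph{Step 3: two moments.} We show that
\begin{equation}\label{mom}
\P(\cE)=(1+o(1))p^{-b},\qquad\text{and, if $\sigma$ is spaced,}\qquad\P(\cE\cap\cE')\le(1+o(1))p^{-2b}.
\end{equation}
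We reveal the data progressively, for one guided path or for two. First reveal the responses, the resamples, and the columns of $K_0$. For $t=1,\dots,b$, follow the paths until they reach level $\ell_t$, and reveal at each node on the way the candidate set, the winner, and its column. Then reveal the candidate sets at level $\ell_t$, column $k_t$, and whether $\cE_t$ (and $\cE'_t$) holds. If so, reveal the other columns of $K_t$; otherwise, stop. We also stop in the negligible cases where a winner has gain below $t_0$, or the revealed nodes contradict Lemma \ref{L1} or Step 2.

Condition on the past when level $\ell_t$ is reached, at node $A$. Column $k_t$ is uniform, and independent of the unrevealed noise columns. These are mutually independent. Each is uniform, conditioned on having lost at the earlier nodes where it was a candidate.

Violating this condition requires a gain of at least $t_0$ at one of at most $2D$ nodes, which has probability $o(1)$. Each of these nodes is an ancestor of $A$ or belongs to the other tree. By Lemma \ref{L1}-(ii) and (iii), inequality \eqref{pair} applies to that node and $A$. Therefore, an unrevealed noise column beats a gain $g\ge t_0$ at $A$ with conditional probability
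\[
(1+o(1))\psi(g)+O(p^{-1-c}).
\]

Set $Q=q\psi(G_{A,k_t})$. By \eqref{tail}, $\P(Q\le y)=(1+o(1))y/q$ for $0\le y\le q$, up to a negligible term. With one path, every revealed noise covariate has already been split. The noise competitors of $k_t$ are thus $q-O(D)$ unrevealed columns, and
\[
\P(\cE_t\mid\text{past})=\frac qp\,\E\big[e^{-(1+o(1))Q+o(1)}\one_{Q\le qL^3/p}\big]=\frac{1+o(1)}p .
\]
The last equality follows from $e^{-\kappa Q}=\int_0^\infty\kappa e^{-\kappa y}\one_{Q\le y}\,dy$. Multiplying over $t$ proves the first part of \eqref{mom}, and hence (i).

With two paths, let $A'$ and $Q'$ correspond to the second one. For an upper bound, we may ignore the revealed competitors. By \eqref{pair}, a noise column beats $k_t$ at both nodes with probability $O(p^{-1-c})$. Hence
\[
\P(\cE_t\cap\cE_t'\mid\text{past})\le\Big(\frac qp\Big)^2\E\big[e^{-(1-o(1))(Q+Q')+o(1)}\big].
\]
By spacing and Step 2, each of $A,A'$ fixes at least $\varepsilon D/3$ coordinates that are free in the other. Since $D/\log L\to\infty$, Lemma \ref{L1}-(ii) bounds $\|w^A\one_{A'}\|$ and $\|w'^{A'}\one_A\|$ by $CL^{-5/2}$. Outside a negligible event, the common rows thus contribute at most $CL^{-3/2}$ to $\ip{w^A}{\xi^{k_t}}$ and to $\ip{w'^{A'}}{\xi^{k_t}}$.

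The other rows give independent contributions to these two statistics. A shift of order $L^{-3/2}$ changes $\psi$ by a factor $1+o(1)$ on $[0,L]$. So $\P(Q\le y,Q'\le y')\le(1+o(1))yy'/q^2$, up to a negligible term. Integrating as above gives the conditional bound $(1+o(1))/p^2$, and proves \eqref{mom}.

\smallskip
\emph{Step 4: back to the actual path.} Let $\sigma$ be spaced. Since $\E[\P(\cE\mid\Dn)^2]=\P(\cE\cap\cE')$, \eqref{mom} shows that $p^b\P(\cE\mid\Dn)\to1$ in $\mathbb L^2$. It remains to prove that $\P(\cE\setminus\mathcal F_\sigma)=o(p^{-b})$. On $\cE$, the actual path equals the guided one and $\mathcal F_\sigma$ holds, unless one of two events occurs on the guided path.
\begin{enumerate}
\item[(a)] For some $0\le t\le b$, a covariate of $K_t$ is still free at level $\ell_{t+1}$.
\item[(b)] For some $1\le t\le b+1$, a covariate $k\in S\setminus K_{t-1}$ has gain at least $t_0$ at a level $\ell<D$, with $\ell_{t-1}<\ell\le\ell_t$ and $(k,\ell)\ne(k_t,\ell_t)$.
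\end{enumerate}

Consider (a). As long as $K_t$ is not exhausted after level $\ell_t$, one of its covariates is visible. It is a candidate with conditional probability $q/p\ge c$, and Lemma \ref{L1}-(i) then forces a relevant split. So (a) requires fewer than $s$ successes in at least $\varepsilon D-1$ such trials, which has conditional probability $o(1)$. With the factors of Step 3, its intersection with $\cE$ has probability $o(p^{-b})$.

Consider (b), and fix $t$, $k$, and $\ell$. There are $O(D)$ choices. If $t=b+1$, then \eqref{tail} and \eqref{crude} give the bound $(2L^3/p)^{b+1}$. Suppose that $t\le b$, and let $A$ and $A_t$ be the nodes at levels $\ell$ and $\ell_t$.

Set $\zeta_i=\xi_i^k\xi_i^{k_t}$. Given $\cG_{t-1}$, the rows are independent, and both $\xi_i^{k_t}$ and $\xi_i^{k_t}\zeta_i$ are centered. So $\xi^{k_t}$ is uniform given $\cG_{t-1}$ and $\zeta$. The statistics $Z=\ip{w^A}{\xi^k}$ and $\ip{w^{A_t}}{\xi^{k_t}}$ are then linear in $\xi^{k_t}$, with correlation $\sum_iw_i^Aw_i^{A_t}\zeta_i$. Its absolute value is at most $1-c$, by the first part of Lemma \ref{L1}-(ii) if $\ell<\ell_t$, and by the second if $\ell=\ell_t$. From \eqref{pair} and \eqref{crude},
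\begin{equation}\label{inter}
\P\big(\cE_1\cap\dots\cap\cE_t\cap\{|Z|\ge t_0-3\}\big)\le(2L^3/p)^{t-1}p^{-1-c}.
\end{equation}

If $t<b$, we must also account for the later events. Let $A_{t+1}$ be the node at level $\ell_{t+1}$, and let $\mathcal R$ be generated by $\cG_t$ and the rows outside $A_{t+1}$. By spacing, $\|w^A\one_{A_{t+1}}\|\le CL^{-5/2}$. Hoeffding's inequality gives $|Z-\E[Z\mid\mathcal R]|\le1$ outside a negligible event. We may thus replace the event in (b) by $\{|\E[Z\mid\mathcal R]|\ge t_0-2\}$, which belongs to $\mathcal R$.

The events $\cE_{t'}$ with $t'>t$ involve the new columns only on rows of $A_{t+1}$. So \eqref{crude} still holds for them when we also condition on $\mathcal R$. Together with \eqref{inter}, this bounds the probability by $(2L^3/p)^{b-1}p^{-1-c}$. Summing over $t$, $k$, and $\ell$ gives $o(p^{-b})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
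Write $\xi=\xi^j$ and $g_i=T_1(X_i)\{Y_i-T_0(X_i)\}$. Expanding the squares gives
\begin{equation}\label{score}
\hat I_j=\frac2{|O|}\sum_{i\in O}(\xi_i-\xi_{\pi(i)})g_i ,\qquad |g_i|\le C\|T_1\|_\infty .
\end{equation}
Given the resample and the tree, the rows of $O$ are independent copies of $(X,Y)$, and $\E[2\xi_ig_i]=I_j$. Given all rows, the mean of $\xi_{\pi(i)}g_i$ over $O$ has expectation $\bar\xi\bar g$, where bars denote means over $O$. It is an affine function of a sum of the $g_i$ drawn without replacement. Outside a negligible event, $|O|\ge cn$ and $|\bar\xi|\le CL/\sqrt n$. Hoeffding's inequality for both sums in \eqref{score} gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
The argument follows the hypercontractive proof of small-set expansion (O'Donnell, 2014, Chapter 9). Fix $j\notin S$, and let $F_j$ be the probability that a tree uses $j$, given $\Dn$. Condition on all data except $\xi=\xi^j$.

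Fix a position in the binary tree. Let $w=w(\Theta)$ be the vector of the node at this position, when $j$ is forbidden. It does not depend on $\xi$. For $\gamma>0$, set
\[
f(\xi)=\E_\Theta\, e^{\gamma\ip w\xi}=\E_\Theta\prod_i\{\cosh(\gamma w_i)+\xi_i\sinh(\gamma w_i)\}.
\]
By (C3), for $r\ge2$,
\begin{align*}
\|f\|_r^2&\le\E_{\Theta,\Theta'}\prod_i\{\cosh(\gamma w_i)\cosh(\gamma w_i')+(r-1)\sinh(\gamma w_i)\sinh(\gamma w_i')\}\\
&\le\E_{\Theta,\Theta'}\exp\Big\{\gamma^2+(r-1)\gamma^2\sum_i|w_iw_i'|\Big\}.
\end{align*}
Take $r=1+1/\sqrt\rho$ and $\gamma=u/(1+\sqrt\rho)$. The integrand is at most a power of $p$, so Lemma \ref{L1}-(iii) gives $\|f\|_r\le\exp\{\gamma^2(1+\sqrt\rho+o(1))/2\}$.

By the removal principle, $F_j$ is at most the sum over positions of $e^{-\gamma(t_0-1)}\{f(\xi)+f(-\xi)\}$. There are $p^{o(1)}$ positions, so $\|F_j\|_r\le p^{-1/(1+\sqrt\rho)+o(1)}$. Therefore
\[
\Big\|\max_{j\notin S}F_j\Big\|_r\le p^{1/r-1/(1+\sqrt\rho)+o(1)}=p^{-\theta+o(1)}.
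\]
Given $\Dn$, the variable $Mf_j$ is binomial. Hence $f_j\le2F_j+L^2/M$ for all $j$, outside a negligible event. Since $M\ge p$, the result follows.
\end{proof}

\section{Proof of Theorem \ref{T2}}

Statement (i) follows from Theorem \ref{T1}-(ii), because the remainder is then at most $p^{-b_*-c}$. We turn to (ii). An affine change of $Y$ does not affect the ranking, so we assume that $\E[Y]=0$ and $\V[Y]=1$. Since the empty set is closed, every single covariate is independent of $Y$.

For $\beta\in(\sqrt\rho,1)$, the function $h(r)=(1-\beta\sqrt r)^2/(1-r)$ is strictly decreasing on $[0,\rho]$, with $h(0)=1$. Moreover, $\vartheta=h(\rho)$ tends to $\theta$ as $\beta\to1$. We fix $\beta$ such that $\alpha+\vartheta<b_*$.

Let $e$ be the unit vector proportional to $(Y_i)_{i\le n}$. For $j\notin S$, define $\mathcal H_j=\{\ip e{\xi^j}\ge\beta u\}$ and $\P_j=\P(\cdot\mid\mathcal H_j)$. By (C1), $\P(\mathcal H_j)=p^{-\beta^2+o(1)}$. In particular, negligible events remain negligible under $\P_j$.

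\begin{lemma}\label{L5}
For every $\delta>0$, we have $\P_j(\MDA_j\ge p^{-\vartheta-\delta}/n)\to1$, uniformly in $j\notin S$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}-(ii)]
Given the responses, the events $\mathcal H_j$ are independent, with probability $(1+o(1))\psi(\beta u)/2$. The number of those that occur is thus equivalent in probability to its mean $p^{1-\beta^2+o(1)}$. By Lemma \ref{L5} and Markov's inequality, most of the corresponding covariates satisfy $\MDA_j\ge p^{-\vartheta-\delta}/n$.

For a relevant covariate, \eqref{signal}, \eqref{rem}, and the bound $f_j\le p^{-1+o(1)}$ give $\MDA_j\le p^{o(1)}(p^{-b_*}+p^{-1}/n)$. This is smaller than $p^{-\vartheta-\delta}/n$ for $\delta$ small enough, because $\vartheta<1$ and $\alpha+\vartheta<b_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
Write $\xi=\xi^j$. Let $w$ be the vector of the root, and let $o$ be the unit vector proportional to $(Y_i\one_{i\in O})_{i\le n}$. We have $\ip wo=0$, and \eqref{unif} gives $\ip ew=\sqrt\rho+o(1)$ and $\ip eo\ge c$. For any other node $A$, it gives
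\[
\ip e{w^A}^2=\rho\,\P(X\in A)\V[Y\mid X\in A]+o(1)\le\rho/2+o(1),
\]
because $\E[Y^2\one_{X\in A}]\le1/2$.

Let $v$ be a unit vector that does not depend on $\xi$, with $\ip ev\le\sqrt r+o(1)$ for some $r\in[0,\rho]$. The vector $y=(\beta-\sqrt r)e+(1-\beta\sqrt r)v$ satisfies $\|y\|^2\le(1-r)(1+\beta^2-2\beta\sqrt r)+o(1)$. Hoeffding's inequality for $\ip y\xi$, divided by $\P(\mathcal H_j)$, gives
\begin{equation}\label{cond}
\P_j\big(\ip v\xi\ge t_0-1\big)\le p^{-h(r)+o(1)}.
\end{equation}

Define $\mathcal B=\{\ip w\xi\ge t_0-1,\ \ip o\xi\ge1\}$, so that $\P_j(\mathcal B)\le p^{-\vartheta+o(1)}$. Let $\mathcal Q$ be the event that $\mathcal B$ holds, the root splits on $j$, and the tree uses no relevant covariate. Let $\mathcal Y$ be generated by the responses and $\xi$. Note that $\mathcal H_j\in\mathcal Y$.

\smallskip
\emph{Step 1: trees outside $\mathcal Q$.} A tree that uses $j$ and is not in $\mathcal Q$ falls in one of four cases.
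\begin{enumerate}
\item[(a)] It uses $j$ below the root. By the removal principle and \eqref{cond}, this has probability at most $p^{-h(\rho/2)+o(1)}$.
\item[(b)] We have $\ip{-w}\xi\ge t_0-1$. This has probability at most $p^{-h(0)+o(1)}$.
\item[(c)] We have $\ip w\xi\ge t_0-1$ and $\ip o\xi<1$. In the proof of \eqref{cond} with $v=w$ and $r=\rho$, replace $y$ by $y-\ip yo\,o$. Since $\ip yo\ge c$, the squared norm decreases by a constant. The lower bound on the inner product with $\xi$ decreases only by $O(1)$. The probability is thus at most $p^{-\vartheta-c}$.
\item[(d)] The event $\mathcal B$ holds and the tree uses a relevant covariate. Given $\Theta$, the responses, and the noise columns, the latter has probability at most $s2^{D+1}L^3/p$, by the removal principle.
\end{enumerate}
The total $\P_j$-probability is at most $p^{-\vartheta-c}$. A flat tree has a score of at most $p^{o(1)}/n$ in absolute value, by Lemma \ref{L3} and \eqref{flat}. The other trees have bounded scores, and $\P_j$-probability at most $p^{-b_*+o(1)}$, by the conditional bound in Lemma \ref{L2}-(i). Since $\alpha+\vartheta<b_*$, we obtain
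\begin{equation}\label{outside}
\E_j|\hat I_j\one_{\mathcal Q^c}|\le p^{-\vartheta-c}/n .
\end{equation}

\smallskip
\emph{Step 2: frequency of $\mathcal Q$.} For a small $\eta>0$, let $\mathcal B_\eta=\{\ip w\xi\ge(1+\eta)u\}$. By \eqref{unif},
\[
\ip w\xi=(1+o(1))(n\E[W^2])^{-1/2}\sum_iW_iY_i\xi_i+o(1).
\]
Given $\mathcal Y$ and on $\mathcal H_j$, this normalized sum has mean at least $(\beta\sqrt\rho-o(1))u$ and variance $1-\rho+o(1)$, under both resampling schemes. By (C2),
\[
\P(\mathcal B_\eta\mid\mathcal Y)\ge p^{-\vartheta_\eta-o(1)},\qquad\vartheta_\eta=(1+\eta-\beta\sqrt\rho)^2/(1-\rho).
\]
Independently, $j$ is a candidate at the root with probability $q/p\ge c$.

Given $\mathcal Y$ and $\Theta$, the probability that another covariate has a root gain of at least $(1+\eta)u$, or that the tree uses a relevant covariate, is $o(1)$. By Markov's inequality given $\mathcal Y$, these events remove a fraction $o_\P(1)$ of $\P(\mathcal B_\eta\mid\Dn)=\P(\mathcal B_\eta\mid\mathcal Y)$. By case (c), so does $\{\ip o\xi<1\}$ when $\eta$ is small enough.

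Thus $\P(\mathcal Q\mid\Dn)\ge p^{-\vartheta_\eta-o(1)}$ with $\P_j$-probability tending to one. We have $M\ge p$, and $\vartheta_\eta\to\vartheta<1$ as $\eta\to0$. So the fraction of trees in $\mathcal Q$ is at least $p^{-\vartheta-o(1)}$.

\smallskip
\emph{Step 3: the score on $\mathcal Q$.} Such a tree is flat, so $T_0$ and $T_1$ are bounded by $p^{o(1)}n^{-1/2}$. It is also independent of the response at a new point, so $\E[T_1(X)Y]=0$. By Hoeffding's inequality, both $\bar\xi\bar g$ and the mean of $\xi_iT_0(X_i)T_1(X_i)$ over $O$ are $O(p^{o(1)}n^{-3/2})$. With $\bar T_1=\E_xT_1(x)$, equation \eqref{score} becomes
\[
\hat I_j=\Lambda+\Xi+\Pi+O(p^{o(1)}n^{-3/2}),
\]
where
\[
\Lambda=\frac{2\bar T_1}{|O|}\sum_{i\in O}\xi_iY_i,\quad
\Xi=\frac2{|O|}\sum_{i\in O}\xi_iY_i\{T_1(X_i)-\bar T_1\},\quad
\Pi=2\bar\xi\bar g-\frac2{|O|}\sum_{i\in O}\xi_{\pi(i)}g_i .
\]
Since $\mathcal Q\subset\mathcal B$, the error term contributes at most $p^{-\vartheta-c}/n$ to the MDA in $\mathbb L^1(\P_j)$.

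Let $\bar Y_\pm$ be the mean responses in the two children of the root. Each is an average of leaf values with empirical weights. The average of $T$ over the same child uses the population weights, which differ by a relative error of at most $p^{o(1)}n^{-1/2}$. By \eqref{flat}, $\bar T_1=(\bar Y_+-\bar Y_-)/2+O(p^{o(1)}/n)$. On $\mathcal B$, we have $\bar Y_+-\bar Y_-\ge c/\sqrt n$ and $\sum_{i\in O}\xi_iY_i\ge c\sqrt n$. Hence $\Lambda\ge c/n$ on $\mathcal Q$. By Step 2, the forest average of $\Lambda\one_{\mathcal Q}$ is at least $p^{-\vartheta-o(1)}/n$.

\smallskip
\emph{Step 4: the terms $\Pi$ and $\Xi$ average out.} On $\mathcal Q$, Hoeffding's inequality gives $|\Pi|\le p^{o(1)}/n$. Given the data and the trees, these terms are independent and centered. The forest average of $\Pi\one_{\mathcal Q}$ thus has second moment at most
\begin{equation}\label{diag}
p^{-\vartheta+o(1)}/(Mn^2)\le p^{-2\vartheta-c}/n^2 .
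\end{equation}

Next, $T_1-\bar T_1$ is a combination of at most $2^D+1$ indicators of cells in which $j$ is free, with coefficients bounded by $p^{o(1)}n^{-1/2}$. So \eqref{unif} gives $|\Xi|\le p^{o(1)}/n$, simultaneously for all trees of depth $D$ that use only noise covariates. The diagonal terms in the second moment of the average of $\Xi\one_{\mathcal Q}$ are therefore bounded as in \eqref{diag}.

For the cross terms, consider two independent trees. Let $\mathcal C$ be the set of covariates other than $j$ used by the first one. Regrow the second tree with $\mathcal C$ forbidden, and let $\tilde\Xi'$ and $\tilde{\mathcal Q}'$ be the resulting quantities. Condition on everything except the entries of the columns of $\mathcal C$ in the rows of $O$. This determines the first tree, $\mathcal Q$, $\tilde{\mathcal Q}'$, and $\tilde\Xi'$. On $\mathcal Q$, the remaining entries are independent uniform signs, so $\Xi$ is centered. Hence
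\[
\E[\Xi\one_{\mathcal Q}\,\tilde\Xi'\one_{\tilde{\mathcal Q}'}\mid\mathcal Y]=0 .
\]

On $\mathcal Q$, regrowing changes the second tree only if the two trees share a noise covariate $k\ne j$. Apply the removal principle to $k$ in both trees, and then Lemma \ref{L1}-(iii) and \eqref{pair}. Given $\mathcal Y$, $\Theta$, and $\Theta'$, sharing has probability at most $p\,4^Dp^{-2/(1+\rho)+o(1)}\le p^{-c}$. Since $\mathcal Q\subset\mathcal B$ and $\mathcal Q'\cup\tilde{\mathcal Q}'\subset\mathcal B'$,
\[
\big|\E[\Xi\one_{\mathcal Q}\,\Xi'\one_{\mathcal Q'}\mid\mathcal Y]\big|\le\P(\mathcal B\mid\mathcal Y)^2\,p^{-c}/n^2 .
\]
By Markov's inequality, $\P(\mathcal B\mid\mathcal Y)\le p^{-\vartheta+o(1)}$ with $\P_j$-probability tending to one. Chebyshev's inequality then bounds the forest averages of $\Xi\one_{\mathcal Q}$ and $\Pi\one_{\mathcal Q}$ by $p^{-\vartheta-c}/n$. With \eqref{outside} and Step 3, this proves the lemma.
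\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{L3} and a union bound, $|\hat I_j-I_j|\le n^{-1/3}$ for all covariates and all trees, with probability tending to one. The trimmed score is then zero when $I_j=0$, which covers the noise covariates. Otherwise, it is within $2n^{-1/3}$ of $I_j$. For $j\in S$, \eqref{leaf} and \eqref{some} give $\P(I_j\ne0)\le C2^D\tau^{b_j}$. The trimmed MDA thus differs from $\bar I_j$ by $O_\P(2^Dn^{-1/3}\tau^{b_j})=o_\P(\tau^{b_j})$. We conclude with \eqref{signal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Apply Lemma \ref{L2}-(ii) to the empty pattern. With Lemma \ref{L1}-(i), it shows that each tree converges to $m_{\cl(\emptyset)}$ in $\mathbb L^2$. So does the forest, by Jensen's inequality. Under either condition on $\alpha$, the remainder in Theorem \ref{T1} is at most $p^{-b^*-c}$, which gives the ranking.
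\end{proof}

\begin{proof}[Proof of Property \ref{P1}]
The function $m_{J\cup\{k\}}-m_J$ is the sum of the terms with $U\setminus J=\{k\}$. In case (a), it is a single monomial when $k$ is visible. In the other cases, it vanishes nowhere if the coefficients avoid finitely many hyperplanes. This gives Assumption \ref{A2}-(a).

For Assumption \ref{A2}-(b), it suffices to find a set of coordinates that contains $k$, avoids $J$, and can be flipped without changing $m$. Indeed, $(X^{(k)},X^{(J)},Y)$ then has the same law as $(-X^{(k)},X^{(J)},Y)$. In case (a), the term containing $k$ has a second covariate outside the closed set $J$, and we flip both. In case (b), the closed sets are the unions of components that include all components with a main effect, and we flip the component of $k$. In case (c), the only closed set is $S$. The values of $b_j$ and $\Gamma_j$ follow from these descriptions of the closed sets.
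\end{proof}

\begin{proof}[Proof of Remark \ref{R1}]
Equations \eqref{unif} and \eqref{tail}, the removal principle, and Lemma \ref{L3} do not use Assumption \ref{A2}. By \eqref{unif}, the root splits on covariate $3$, and the child $x^{(3)}=1$ splits on $1$ and then on $2$. In the other child, each of $X^{(1)}$ and $X^{(2)}$ is independent of $Y$. By the removal principle, applied within this child, a given path uses one of them with probability $O(DL^3/p)$. The tree thus converges to $m$ on the first child, and to $-1$ on the second. By Lemma \ref{L3},
\[
\MDA_3\longrightarrow\tfrac12\E_x\big[(2+x^{(1)}-7x^{(1)}x^{(2)})(2+x^{(1)}+x^{(1)}x^{(2)})\big]=-1
\]
in probability.
\end{proof}

\end{document}
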